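# A Secant-Corrected QP-based Method for Nonlinear Complementarity Problems: Superlinear Convergence under Directional Differentiability at the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow's inexact QP-based method converges Q-superlinearly if the problem function is continuously differentiable, the limit is R-regular, and the subproblems are solved with increasing accuracy. We add a secant correction and obtain feasible, Q-superlinearly convergent iterates for continuous functions that need not be semismooth. At one accumulation point we assume an error bound and B-differentiability along the face of the orthant containing that point. If the B-derivative is injective, one function value per iteration eventually suffices. If it is Lipschitz continuous instead, a fixed, sufficiently fine stencil of function values suffices. No Jacobian and no accuracy in the subproblems are required, and Kanzow's Q-quadratic rate is retained under his hypotheses. For a locally Lipschitz function, the assumptions hold at all solutions after almost every constant shift, whereas no deterministic method is superlinear on all strongly monotone Lipschitz problems. The convergence results are asymptotic, and the method stores all past iterates.

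**Key words.** Complementarity problems, B-differentiability, quadratic programs, secant methods, superlinear convergence.

## 1 Introduction

Given a continuous map $F:\mathbb R^n_+\to\mathbb R^n$, the *nonlinear complementarity problem* NCP($F$) asks for a vector $x$ with

$$x_i\ge0,\quad F_i(x)\ge0,\quad x_iF_i(x)=0\qquad\forall i\in I:=\{1,\dots,n\}.$$

With the Fischer function $\varphi(a,b):=\sqrt{a^2+b^2}-a-b$, put

$$\Phi_i(x):=\varphi(x_i,F_i(x)),\qquad r(x):=\|\Phi(x)\|,\qquad \Psi(x):=\tfrac12r(x)^2 .$$

The solutions of NCP($F$) are the zeros of $r$ in $\mathbb R^n_+$.

For $F$ continuously differentiable near $\mathbb R^n_+$, Kanzow [11] computes a search direction from

$$\min_d\ \tfrac12\|\Phi(x^k)+H_kd\|^2+\tfrac12\rho(\Psi(x^k))\|d\|^2\quad\text{s.t.}\quad x^k+d\ge0, \tag{1}$$

where $H_k\in\partial\Phi(x^k)$ and $\rho$ is a forcing function. This program is solved up to a tolerance $\varepsilon_k$. The main result [11, Theorem 3.13] assumes that an accumulation point is an R-regular solution and that $\varepsilon_k=o(r(x^k))$. It states that the whole sequence converges, that full steps are eventually taken, and that the rate is Q-superlinear. The rate is Q-quadratic if, moreover, $F'$ is locally Lipschitz, $\varepsilon_k=O(r(x^k)^2)$ and $\rho(\tau)=O(\tau)$.

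Both the regularity and the smoothness assumption have since been relaxed. For smooth $F$, active-set methods work under semistability and somewhat less [3], and constrained Levenberg–Marquardt methods reach nonisolated solutions under a piecewise error bound [7]. Semismooth $F$ are treated in [6], and with feasible iterates in [25]. The underlying Newton theory [12, 20] has been extended to semismooth\* generalized equations [9] and to sharp semismooth problems [2]. Recent work on degenerate solutions allows Hölder continuous Jacobians [13].

All these results need a derivative, taken at points *near* the solution, that predicts the behaviour of $F$ towards the solution to first order. This is the content of semismoothness, and it can fail even for a Lipschitz function that is differentiable everywhere. Pang's local theory for B-differentiable equations [16] assumes a strong Fréchet derivative at the solution. The superlinear theory of quasi-Newton methods for nonsmooth equations also rests on differentiability at the solution [10, 19], unless the problem is scalar or its nonsmooth structure is known and exploited [18].

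We show that a first-order expansion at the solution alone is enough, even if it is nonlinear, unknown and not Lipschitz. Our method compares the direction from (1) with a secant step. The partner in this step is the earlier iterate that most resembles the current one after rescaling. By compactness the resemblance becomes arbitrarily good. By homogeneity of the expansion, the solution is then almost on the line through the two points.

Our main result, Theorem 3.6, keeps the conclusions of [11, Theorem 3.13] on convergence and Q-superlinear rate, with the following changes in the hypotheses.

- Continuous differentiability is replaced by B-differentiability at one point, along one face of $\mathbb R^n_+$.
- R-regularity is replaced by an error bound, together with one of two conditions. Either the B-derivative is injective, which is automatic if it is linear, or it is Lipschitz and a sufficiently fine stencil is used.
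- The condition on $\varepsilon_k$ is dropped.

In the injective case an iteration eventually needs a single value of $F$. The stencil version applies to every Lipschitz, directionally differentiable $F$ at every semistable solution, and hence to semismooth problems at BD-regular solutions (cf. [17]). We know of no earlier Q-superlinear method with a bounded number of evaluations per iteration for either class. Unlike [7, 13], we treat only isolated solutions.

Several ingredients are borrowed. The square-root threshold for identifying zero components is due to Facchinei, Fischer and Kanzow [5]. Accepting a fast step whenever it reduces the residual by a fixed factor is a standard hybrid strategy. Prediction from the most similar past state is Lorenz's method of analogues [14]. Our lower bound adapts the adversary argument known from bisection [23].

Section 2 introduces the assumptions. The algorithm and its convergence theory follow in Section 3. Section 4 discusses subproblems that give a Q-quadratic rate, Section 5 treats general Lipschitz functions, and Section 6 lists the limitations.

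Concerning notation, $\|\cdot\|$ is the Euclidean norm and $e^i$ is the $i$th unit vector. The operations $\min$, $\max$ and $\arctan$ act componentwise. The support of $x\ge0$ is $\{i\mid x_i>0\}$. A sequence with indices restricted to $K$ is written $\{x^k\}_K$.

## 2 Mathematical Background

Let $x^*$ solve NCP($F$), and set

$$\alpha:=\{i\mid x_i^*>0\},\quad \beta:=\{i\mid x_i^*=0=F_i(x^*)\},\quad \gamma:=\{i\mid F_i(x^*)>0\}.$$

Let $V:=\{v\in\mathbb R^n\mid v_i=0\ \forall i\notin\alpha\}$. Then $\mathcal F:=V\cap\mathbb R^n_+$ is the smallest face of the orthant containing $x^*$, and $x^*+v\in\mathcal F$ for all small $v\in V$. We write $G:=F_{\alpha\cup\beta}$, so that $G(x^*)=0$. Our two basic assumptions are as follows.

**(A)** There is $c>0$ such that all $x\ge0$ near $x^*$ satisfy

$$x_i\le c\,r(x)\quad(i\in\beta),\qquad\text{and}\qquad \|x-x^*\|\le c\,r(x)\quad\text{if }x\in\mathcal F .$$

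**(B)** There is a continuous, positively homogeneous map $D$ on $V$ with

$$G(x^*+v)=D(v)+o(\|v\|)\qquad(v\in V,\ v\to0).$$

If $G$ is Lipschitz on $\mathcal F$ near $x^*$, then (B) is equivalent to directional differentiability at $x^*$ along $V$ (see [22]), and $D$ inherits the Lipschitz constant. Off the face, (B) says nothing about $F$.

We shall use the symmetry of $\varphi$ and the identity

$$\varphi(a,b)=-b+\frac{b^2}{\sqrt{a^2+b^2}+a}\qquad(a>0). \tag{2}$$

For $y\ge0$, let $T(y)$ be obtained from $y$ by setting to zero all components with $y_i\le\sqrt{r(y)}$. Thus

$$\|T(y)-y\|\le\sqrt{n\,r(y)}. \tag{3}$$

**Lemma 2.1** *Under (A), the vector $T(y)$ has support $\alpha$ for all $y\ge0$ near $x^*$.*

**Proof.** As $y\to x^*$ we have $r(y)\to0$, so $y_i>\sqrt{r(y)}$ for $i\in\alpha$. For $i\in\beta$, (A) gives $y_i\le c\,r(y)\le\sqrt{r(y)}$. For $i\in\gamma$, apply (2) with $a=F_i(y)$ and $b=y_i$. This gives $|\Phi_i(y)|\ge y_i/2$ near $x^*$, hence $y_i\le2r(y)\le\sqrt{r(y)}$. □

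Under (B), define the continuous, positively homogeneous function

$$h(v):=\big(\|D_\alpha(v)\|^2+4\|\max\{0,-D_\beta(v)\}\|^2\big)^{1/2}\qquad(v\in V).$$

If $D$ is Lipschitz with constant $L$, then $h$ is Lipschitz with constant $2L$.

**Lemma 2.2** *Under (B), $r(x^*+v)=h(v)+o(\|v\|)$ for $v\in V$. If (A) holds too, then $h(v)\ge\|v\|/c$ on $V$, and there is $c_1>0$ with*

$$\|x-x^*\|/c\le r(x)\le c_1\|x-x^*\|\qquad\text{for all }x\in\mathcal F\text{ near }x^*. \tag{4}$$

**Proof.** Let $x=x^*+v$ with $v\in V$ small. For $i\in\alpha$, (2) gives $\Phi_i(x)=-D_i(v)+o(\|v\|)$. For $i\notin\alpha$ we have $\Phi_i(x)=2\max\{0,-F_i(x)\}$. This vanishes for $i\in\gamma$ and equals $2\max\{0,-D_i(v)\}+o(\|v\|)$ for $i\in\beta$. The expansion follows. The other claims follow from it, (A) and the homogeneity of $h$. □

We call $x^*$ *semistable* if $\|x-x^*\|\le c\,r(x)$ for some $c$ and all $x\ge0$ near $x^*$; cf. [1]. An R-regular solution of a continuously differentiable problem is semistable [11, Proposition 2.2(b)]. We call $x^*$ *strongly regular* if, for small $y$, NCP($F-y$) has exactly one solution near $x^*$, depending Lipschitz continuously on $y$; cf. [21].

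**Proposition 2.3** *The following implications hold.*

*(a) If $x^*$ is semistable, then (A) holds.*

*(b) If (A) and (B) hold and $D$ is linear, then $D$ is injective.*

*(c) If $\beta=\emptyset$ and (B) holds with $D$ injective, then (A) holds.*

*(d) If $F$ is Lipschitz near $x^*$ and directionally differentiable at $x^*$, and $x^*$ is strongly regular, then (A) and (B) hold and $D$ is injective.*

**Proof.** Part (a) is immediate. In (b), $D(v)=0$ gives $h(v)=0$, so $v=0$ by Lemma 2.2. In (c), $h=\|D\|$ has a positive minimum on the unit sphere of $V$, and the expansion in Lemma 2.2 yields (A).

For (d), let $x\ge0$ be near $x^*$ and put $m:=\min\{x,F(x)\}$. Then $\|m\|\le2r(x)$ by [24]. The point $x-m$ solves NCP($F-y$) for $y:=F(x-m)-F(x)+m$, and $\|y\|=O(\|m\|)$. Strong regularity gives $\|x-x^*\|=O(\|m\|)$, so $x^*$ is semistable. Assumption (B) holds by the remark following it.

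Finally, each $x\in\mathcal F$ near $x^*$ solves NCP($F-y$) with $y_{\alpha\cup\beta}=G(x)$ and $y_\gamma=0$. Hence $\|x-x'\|\le C\|G(x)-G(x')\|$ for all such $x,x'$ and some constant $C$. Rescaling gives $\|v-v'\|\le C\|D(v)-D(v')\|$ on $V$. □

**Example 2.4** In both problems below, $\beta=\emptyset$ and (B) holds with $D$ injective, so (A) holds as well.

(a) Let $g$ be a positive, continuous, nowhere differentiable function on the unit circle. Put $x^*:=(1,1)$, $F(x^*):=0$ and $F(x^*+u):=g(u/\|u\|)\,u$. Then $F$ is differentiable at no point.

(b) With $u:=x_1-1$, let $F(x):=(3u+u^2\sin(1/u)-\sqrt{x_2},\,1)$, extended continuously to $u=0$, and let $x^*:=(1,0)$. On $\mathcal F$, the function $F_1$ is Lipschitz near $x^*$ and differentiable. It is not semismooth there, because $F_1-u\,\partial_1F_1=u\cos(1/u)+O(u^2)$. Transversally to $\mathcal F$ it is not Lipschitz.

When $D$ is not injective, as for $F(x)=|x-1|$ at $x^*=1$, we use additional function values. A finite set $W\subset\mathbb R^n$ is called *$\kappa$-fine* if for each unit vector $u$ there is $w\in W$ with $\|w-\kappa u\|\le1$. A volume argument gives such a set with at most $(2\kappa+1)^n$ elements. Let $w_V$ denote the orthogonal projection of $w$ onto $V$.

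**Lemma 2.5** *Assume (A) and (B), let $D$ be Lipschitz with constant $L$, and let $W$ be $\kappa$-fine with $\kappa>(c+1)(1+2cL)$. Then $v\mapsto(h(v+w_V))_{w\in W}$ is injective on $\{v\in V\mid\|v\|\le c\}$.*

**Proof.** Let $v$ and $v'=v+\tau u$ belong to this set, with $\tau>0$ and $\|u\|=1$. Choose $w\in W$ with $\|w-\kappa u\|\le1$, and put $y:=v+w_V$. Since $u\in V$, we have $\|y-\kappa u\|\le c+1$. Therefore $h(y)\ge(\kappa-c-1)/c>2L(c+1)$. Lipschitz continuity and homogeneity of $h$ give

$$h(y+\tau u)\ge h\Big(y+\frac\tau\kappa y\Big)-\frac{2L\tau(c+1)}\kappa=h(y)+\frac\tau\kappa\big(h(y)-2L(c+1)\big)>h(y).$$

Thus $h(v'+w_V)\ne h(v+w_V)$. □

## 3 Secant-Corrected QP-based Algorithm

### 3.1 Statement of Algorithm

We write $r_k:=r(x^k)$. Let $P_k$ be the projection onto the smallest face of $\mathbb R^n_+$ containing $x^k$. That is, $P_k(y)_i=\max\{0,y_i\}$ if $x_i^k>0$, and $P_k(y)_i=0$ otherwise. Given $\theta\in(0,1)$, a point $y\ge0$ is *acceptable* at iteration $k$ if

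$$\max\{r(y),\,r(T(y))\}\le\theta r_k .$$

Each iteration starts from a *proposal* $d^k$. For smooth $F$, the natural choice is an inexact solution of (1). The results of this section, except Theorem 3.6(d), hold for arbitrary proposals, including $d^k=0$.

**Algorithm 3.1** *(Secant-Corrected QP-based Algorithm)*

**(S.0)** *(Initialization)* Choose $x^0\ge0$, $\theta\in(0,1)$ and a finite, possibly empty set $W\subset\mathbb R^n$. Set $k:=0$.

**(S.1)** *(Stopping Test)* If $r_k=0$, stop.

**(S.2)** *(Proposal and Signature)* Choose $d^k\in\mathbb R^n$. Store $x^k$, $r_k$ and

$$\sigma^k:=\arctan\Big(\frac1{r_k}\Big(F(x^k),\ d^k,\ \big(r(P_k(x^k+r_kw))\big)_{w\in W}\Big)\Big)\in\mathbb R^{2n+|W|}.$$

**(S.3)** *(Secant Correction)* If $k=0$, put $y^0:=P_0(x^0+d^0)$. Otherwise let $j=j(k)$ attain

$$\delta_k:=\min_{0\le j<k}\big\{\|\sigma^k-\sigma^j\|+\|x^k-x^j\|+r_j\big\},$$

and put

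$$s^k:=\frac{r_k}{r_j-r_k}(x^k-x^j),\qquad 
y^k:=\begin{cases}P_k(x^k+d^k)&\text{if }\|d^k-s^k\|\le r_k\sqrt{\delta_k},\\ P_k(x^k+s^k)&\text{otherwise.}\end{cases}$$

**(S.4)** *(Update)* If $y^k$ is acceptable, set $x^{k+1}:=T(y^k)$. Otherwise call a safeguard, which searches for an acceptable point $y$, and set $x^{k+1}:=T(y)$. Set $k\leftarrow k+1$ and go to (S.1).

Since $r_k\le\theta r_j$ for $j<k$, the step $s^k$ is well defined. All iterates, stencil points and trial points lie in $\mathbb R^n_+$. The arctangent serves only to keep the signatures bounded.

The safeguard runs through a sequence in $\mathbb R^n_+$ and returns its first acceptable member. Any such sequence may be used, and several may be interleaved. Two examples are:

**(SG1)** for $F$ continuously differentiable near $\mathbb R^n_+$, the iterates of [11, Algorithm 3.2], started at $x^k$ with tolerances tending to zero;

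**(SG2)** for general $F$, a sequence that is dense in $\mathbb R^n_+$.

The second is an exhaustive search and is of theoretical interest only. Under the assumptions of Theorem 3.6, the safeguard is called only finitely often.

### 3.2 Global Convergence

**Theorem 3.2** *Let $F$ be continuous.*

*(a) If Algorithm 3.1 generates an infinite sequence, then $r_k\le\theta^kr_0$, and every accumulation point solves NCP($F$).*

*(b) A call of the safeguard succeeds if its search sequence contains a solution or accumulates at one. In particular, (SG2) always succeeds when NCP($F$) is solvable.*

*(c) If a call of (SG1) does not succeed, then it either stops at a KKT point of $\min\{\Psi(x)\mid x\ge0\}$, or all its accumulation points are such KKT points.*

**Proof.** Part (a) follows from the acceptance test and the continuity of $r$. For (b), let $y$ tend to a solution. By (3), $T(y)$ tends to the same solution. Hence $r(y)$ and $r(T(y))$ tend to zero, and $y$ becomes acceptable. A solution itself is acceptable by (3). Part (c) restates the stopping rule of [11, Algorithm 3.2] and [11, Theorem 3.7]. □

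### 3.3 Rate of Convergence

In this subsection, $\{x^k\}$ is an infinite sequence generated by Algorithm 3.1, and $x^*$ is an accumulation point satisfying (A) and (B). We shall also need one of the following conditions.

**(C1)** $D$ is injective.

**(C2)** $D$ is Lipschitz with constant $L$, and $W$ is $\kappa$-fine with $\kappa>(c+1)(1+2cL)$.

Choose $\epsilon>0$ so that Lemma 2.1 and (4) apply within distance $2\epsilon$ of $x^*$. Put

$$K:=\{k\mid\|x^k-x^*\|\le\epsilon\},\qquad v^k:=\frac{x^k-x^*}{r_k}.$$

The set $K$ is infinite. Three lemmas prepare the main theorem.

**Lemma 3.3** *For all large $k\in K$, the iterate $x^k$ has support $\alpha$, and $v^k\in V$ with $\|v^k\|\le c$. In particular, $\{x^k\}_K\to x^*$.*

**Proof.** For $k\ge1$ we have $x^k=T(y)$ for some $y\ge0$ with $r(y)\le\theta r_{k-1}$. By (3), $\|y-x^k\|\le\epsilon$ for large $k$. If also $k\in K$, then Lemma 2.1 shows that $x^k$ has support $\alpha$. Now (4) gives $\|x^k-x^*\|\le c\,r_k\to0$. □

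The next lemma provides a good secant partner at *every* late iteration in $K$, whatever the earlier steps were.

**Lemma 3.4** *We have $\{\delta_k\}_K\to0$. Moreover, $j(k)\to\infty$ along $K$, and $j(k)\in K$ for all large $k\in K$.*

**Proof.** Suppose that $\delta_k\ge\eta>0$ on an infinite set $K_1\subseteq K$. The signatures are bounded, so we may assume that $\{\sigma^k\}_{K_1}$ converges. Also $\{x^k\}_{K_1}\to x^*$ and $r_k\to0$. Any two sufficiently large indices $j<k$ in $K_1$ therefore satisfy

$$\delta_k\le\|\sigma^k-\sigma^j\|+\|x^k-x^j\|+r_j<\eta,$$

a contradiction.

Since $r_{j(k)}\le\delta_k$ and all $r_j$ are positive, $j(k)\to\infty$ along $K$. Since $\|x^k-x^{j(k)}\|\le\delta_k$, we have $x^{j(k)}\to x^*$ along $K$. □

We next show that similar signatures imply similar normalized errors.

**Lemma 3.5** *If (C1) or (C2) holds, then $\{v^k-v^{j(k)}\}_K\to0$.*

**Proof.** Suppose not. By Lemmas 3.3 and 3.4, there is a subsequence of $K$ along which

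$$v^k\to v,\qquad v^{j(k)}\to v',\qquad\sigma^k-\sigma^{j(k)}\to0,$$

where $v\ne v'$ lie in $V$ and have norm at most $c$.

As $x^k=x^*+r_kv^k$, assumption (B) gives $G(x^k)/r_k\to D(v)$. Likewise $G(x^{j(k)})/r_{j(k)}\to D(v')$. The arctangents of these vectors are part of the signatures. Hence $D(v)=D(v')$, which contradicts (C1).

For $w\in W$ and large $k\in K$, Lemma 3.3 gives $P_k(x^k+r_kw)=x^*+r_k(v^k+w_V)$. By Lemma 2.2,

$$r(P_k(x^k+r_kw))/r_k\to h(v+w_V).$$

The same holds for $j(k)$ and $v'$. Comparing signatures, we find $h(v+w_V)=h(v'+w_V)$ for all $w\in W$. Under (C2), this contradicts Lemma 2.5. □

**Theorem 3.6** *Let $F:\mathbb R^n_+\to\mathbb R^n$ be continuous. Let $\{x^k\}$ be an infinite sequence generated by Algorithm 3.1, with arbitrary proposals and an arbitrary safeguard. Suppose that an accumulation point $x^*$ satisfies (A), (B), and either (C1) or (C2). Then:*

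*(a) The whole sequence converges to $x^*$.*

*(b) For all large $k$, $x^{k+1}=y^k$ and the safeguard is not called. Apart from any work spent on $d^k$, such an iteration needs at most $1+|W|$ values of $F$ and no derivative. Under (C1), one may take $W=\emptyset$.*

*(c) The convergence is Q-superlinear.*

*(d) If, in addition, $\|x^k+d^k-x^*\|=O(\|x^k-x^*\|^2)$, then $x^{k+1}=P_k(x^k+d^k)$ for all large $k$, and the convergence is Q-quadratic.*

**Proof.** Write $j=j(k)$. The definition of $s^k$ gives the identity

$$x^k+s^k-x^*=\frac{r_j(x^k-x^*)-r_k(x^j-x^*)}{r_j-r_k}=\frac{r_jr_k}{r_j-r_k}\,(v^k-v^j).$$

Since $r_k\le\theta r_j$, it follows that

$$\|x^k+s^k-x^*\|\le\frac{r_k}{1-\theta}\,\|v^k-v^j\|. \tag{5}$$

For large $k\in K$, the map $P_k$ is the projection onto $\mathcal F$, and $x^*\in\mathcal F$. In either case of (S.3), we thus obtain from (5) and Lemmas 3.4 and 3.5 that

$$\|y^k-x^*\|\le r_k\Big(\frac{\|v^k-v^j\|}{1-\theta}+\sqrt{\delta_k}\Big)=o(r_k)\qquad(k\in K).$$

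Both $x^k$ and $y^k$ lie in $\mathcal F$. Hence (4) yields

$$\|y^k-x^*\|=o(\|x^k-x^*\|)\quad\text{and}\quad r(y^k)=o(r_k)\qquad(k\in K). \tag{6}$$

By Lemma 2.1, $T(y^k)=y^k$ for large $k\in K$. So $y^k$ is acceptable and $x^{k+1}=y^k$. By (6), $x^{k+1}$ is closer to $x^*$ than $x^k$, and therefore $k+1\in K$.

By induction, $K$ contains all large indices. Now (a) follows from Lemma 3.3, and (c) from (6). In a late iteration, $F$ is evaluated only at the stencil points and at $y^k=T(y^k)=x^{k+1}$. This proves (b).

Under the hypothesis of (d), (4) gives

$$d^k/r_k=-v^k+O(r_k).$$

In particular, the vectors $d^k/r_k$ are bounded. On bounded sets the arctangent has a Lipschitz inverse, so $\|d^k/r_k-d^j/r_j\|=O(\|\sigma^k-\sigma^j\|)$. Since $r_k\le r_j\le\delta_k$, we obtain $\|v^k-v^j\|=O(\delta_k)$. With (5), this gives

$$\|d^k-s^k\|\le\|x^k+d^k-x^*\|+\|x^k+s^k-x^*\|=O(r_k\delta_k).$$

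Because $\delta_k\to0$, the test in (S.3) selects $d^k$ for all large $k$. Then $\|x^{k+1}-x^*\|\le\|x^k+d^k-x^*\|$, which proves (d). □

Proposition 2.3 turns the hypotheses into familiar ones.

**Corollary 3.7** *Let $x^*$ be an accumulation point of an infinite sequence generated by Algorithm 3.1. Statements (a)–(c) of Theorem 3.6 hold in each of the following cases:*

*(a) $F$ is differentiable at $x^*$, $x^*$ is semistable, and $W=\emptyset$.*

*(b) $F$ is Lipschitz near $x^*$ and directionally differentiable at $x^*$, $x^*$ is strongly regular, and $W=\emptyset$.*

*(c) $F$ is Lipschitz near $x^*$ and directionally differentiable at $x^*$, $x^*$ is semistable, and $W$ is $\kappa$-fine for a sufficiently large $\kappa$.*

Case (a) contains the setting of [11, Theorem 3.13(a)–(c)] and places no condition on the accuracy of the subproblems.

## 4 Choice of the QP-Subproblems

We describe two proposals that satisfy the hypothesis of Theorem 3.6(d). Both come from minimizing a function

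$$\vartheta_k(z):=\tfrac12\|b^k+M_k(z-x^k)\|^2+\tfrac12\rho_k\|z-x^k\|^2$$

over $z\ge0$. As in [8, 11], the point $z=x^k+d^k\ge0$ need only satisfy

$$\|\min\{z,\nabla\vartheta_k(z)\}\|\le\varepsilon_k. \tag{7}$$

**(QP1)** Take $b^k:=\Phi(x^k)$, $M_k\in\partial\Phi(x^k)$ and $\rho_k:=\rho(\Psi(x^k))$. This is (1).

**(QP2)** Keep only the variables in the support $A_k$ of $x^k$, and set $d_i^k:=0$ for the others. Put $B_k:=\{i\mid F_i(x^k)\le\sqrt{r_k}\}$, $b^k:=F_{B_k}(x^k)$ and $\rho_k:=r_k^2$. Let $M_k$ have the columns

$$\big(F_{B_k}(x^k+r_ke^i)-F_{B_k}(x^k)\big)/r_k\qquad(i\in A_k).$$

Proposal (QP2) is a Steffensen-type version of the active-set step in [3], and it costs $|A_k|$ additional function values.

We use the following error bound ([15, 8]; see [11, Lemma 3.6]). If the Hessians of the $\vartheta_k$ are bounded and uniformly positive definite, then there is $c_2$ such that the minimizers $\hat z^k$ over the orthant satisfy

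$$\|z-\hat z^k\|\le c_2\|\min\{z,\nabla\vartheta_k(z)\}\|\qquad\text{for all }z\text{ and }k. \tag{8}$$

**Theorem 4.1** *Let $x^*$ be an accumulation point of an infinite sequence generated by Algorithm 3.1, and let (7) hold with $\varepsilon_k=O(r_k^2)$. Then $\{x^k\}$ converges Q-quadratically to $x^*$ in each of the following cases:*

*(a) (QP1) is used with $\rho(\tau)=O(\tau)$, $F$ has a Lipschitz continuous Jacobian in a neighbourhood of $x^*$, and $x^*$ is R-regular.*

*(b) (QP2) is used, (A) holds, and $G(x^*+v)=Mv+O(\|v\|^2)$ for $v\in V$ and some linear map $M$.*

**Proof.** In both cases (A), (B) and (C1) hold by Proposition 2.3. So $x^k\to x^*$ by Theorem 3.6, and $r_k$ is comparable to $\|x^k-x^*\|$ by (4). We claim that, for large $k$, the matrices $M_k$ are bounded, the matrices $M_k^TM_k$ are uniformly positive definite, and

$$\|b^k+M_k(x^*-x^k)\|=O(r_k^2). \tag{9}$$

In case (a), this follows from the local Lipschitz continuity and strong semismoothness of $\Phi$, and from the uniform nonsingularity of $\partial\Phi$ near an R-regular solution [11, Propositions 2.1(b) and 2.2(a)].

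In case (b), $A_k=\alpha$ for large $k$. Also $B_k=\alpha\cup\beta$, since $G(x^k)=O(r_k)$ and $F_\gamma(x^*)>0$. The assumed expansion gives $M_k=M+O(r_k)$ and $b^k=M(x^k-x^*)+O(r_k^2)$. As $M$ is injective, the claim follows.

By (9) and $\rho_k=O(r_k^2)$, we have $\|\nabla\vartheta_k(x^*)\|=O(r_k^2)$. Since $x^*\ge0$, we also have $\|\min\{x^*,\nabla\vartheta_k(x^*)\}\|\le\|\nabla\vartheta_k(x^*)\|$. Applying (8) to $x^k+d^k$ and to $x^*$ yields

$$\|x^k+d^k-x^*\|\le c_2\big(\varepsilon_k+\|\nabla\vartheta_k(x^*)\|\big)=O(r_k^2).$$

Theorem 3.6(d) completes the proof. □

Under the hypotheses of [11, Theorem 3.13(d)], the algorithm thus ends up taking Kanzow's steps, projected onto $\mathcal F$. Case (b) applies to Example 2.4(b).

## 5 General Lipschitz Problems

We now drop all differentiability assumptions. For $\alpha\subseteq I$, the *open face* associated with $\alpha$ is the set of all $x\ge0$ with support $\alpha$. Requiring $F$ to be locally Lipschitz on each open face permits boundary singularities such as $\sqrt{x_i}$.

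**Theorem 5.1** *Let $F$ be continuous on $\mathbb R^n_+$ and locally Lipschitz on each open face. For almost every $q\in\mathbb R^n$, all solutions of NCP($F+q$) satisfy (A), (B) and (C1).*

*For such a $q$, suppose that NCP($F+q$) is solvable and that its level set $\{x\ge0\mid r(x)\le r(x^0)\}$ is bounded. Apply Algorithm 3.1 to it with $W=\emptyset$, $d^k=0$ and (SG2). Then the algorithm either stops at a solution or converges Q-superlinearly to one, eventually using one function value per iteration.*

**Proof.** It suffices to consider solutions with a fixed support $\alpha$. If $\alpha=\emptyset$, then $V=\{0\}$, and $\beta=\emptyset$ unless $q_i=-F_i(0)$ for some $i$. So let $\alpha\ne\emptyset$.

Define $g(z):=F_\alpha(z,0)$ for $z>0$. Let $Z$ be the set of points where $g$ is not differentiable or has a singular Jacobian. By Rademacher's theorem and the area formula [4], $g(Z)$ is a null set.

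Let $-q_\alpha\notin g(Z)$. Then $g$ has a nonsingular derivative at every solution of $g(z)=-q_\alpha$. These solutions are therefore isolated, and there are at most countably many of them. A corresponding solution $(z,0)$ of NCP($F+q$) has $\beta\ne\emptyset$ only if $q_i=-F_i(z,0)$ for some $i\notin\alpha$. For fixed $q_\alpha$, this confines the remaining components of $q$ to countably many hyperplanes.

The set of all $q$ admitting a solution with support $\alpha$ and $\beta\ne\emptyset$ is $\sigma$-compact, hence measurable. By Fubini's theorem it is a null set. So for almost every $q$, each solution with support $\alpha$ has $\beta=\emptyset$ and satisfies (B) with a nonsingular linear map $D$. Proposition 2.3(c) gives (A).

For the second claim, every iteration is finite by Theorem 3.2(b), and the iterates are bounded. If there are infinitely many, they accumulate at a solution, and Theorem 3.6 applies. □

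The exceptional set of shifts cannot be removed, whatever method is used. To show this, we consider any deterministic method that selects evaluation points $x^0,x^1,\dots$, where $x^k$ may depend on the germs of $F$ at $x^0,\dots,x^{k-1}$. The method thus has access to function values and to generalized derivatives of every kind. If it stops, we repeat its last point.

**Theorem 5.2** *Let $1\ge\eta_0\ge\eta_1\ge\dots>0$. For every such method there is $F:\mathbb R\to\mathbb R$, with all difference quotients in $[\frac12,\frac32]$, such that the unique solution $x^*$ of NCP($F$) is positive and*

$$|x^k-x^*|\ge\frac12\prod_{j=0}^k\frac{\eta_j}8\qquad\text{for all }k .$$

*If $\eta_k\to0$, then $F$ is differentiable at $x^*$ with $F'(x^*)=1$.*

**Proof.** Put $\ell_0:=\frac12$ and $\ell_{k+1}:=\eta_k\ell_k/8$. We construct nested intervals $J_k=[\xi_k-\ell_k,\xi_k+\ell_k]$ and functions $F^k$ such that $F^k(x)=x-\xi_k$ on $J_k$ and $x^0,\dots,x^{k-1}\notin J_k$. Start with $\xi_0:=1$ and $F^0(x):=x-1$.

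Let $x^k$ be the point that the method selects for $F^k$. Put $\xi_{k+1}:=\xi_k+2\ell_{k+1}$ if $x^k\le\xi_k$, and $\xi_{k+1}:=\xi_k-2\ell_{k+1}$ otherwise. Then $x^k$ has distance at least $\ell_{k+1}$ from $J_{k+1}$. Moreover, $J_k\setminus J_{k+1}$ consists of two intervals, each longer than $\ell_k/2$.

Let $F^{k+1}$ be the continuous function that equals $F^k$ outside $J_k$, equals $x-\xi_{k+1}$ on $J_{k+1}$, and is affine on the two intervals in between. Its slopes on these intervals differ from $1$ by at most $2\ell_{k+1}/(\ell_k/2)=\eta_k/2$.

The functions $F^k$ converge uniformly to some $F$, which agrees with $F^k$ outside the closed interval $J_k$. Hence the method selects the same points for $F$. The difference quotients of $F$ differ from $1$ by at most $\eta_0/2$ on $\mathbb R$, and by at most $\eta_k/2$ on $J_k$.

The common point $x^*$ of the $J_k$ is positive, lies in the interior of each of them, and is a zero of $F$. Since $F$ is strictly increasing, it is the only solution. Finally, $|x^k-x^*|\ge\ell_{k+1}$. □

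With constant $\eta_k$, the theorem shows that directional differentiability cannot be deleted from Corollary 3.7(b) or (c), for any deterministic method whose iterates are evaluation points and which uses a bounded number of evaluations per iteration. With $\eta_k$ tending slowly to zero, it shows that no prescribed superlinear rate can be guaranteed under the assumptions of Theorem 3.6(c).

## 6 Concluding Remarks

A secant step with a suitably chosen earlier iterate makes Kanzow's feasible method Q-superlinear under (A), (B) and either (C1) or (C2). Semismoothness is not needed, and the Q-quadratic rate is preserved under the original hypotheses.

The results are asymptotic, and we report no numerical experiments. All iterates are stored. Lemma 3.4 is a compactness argument, so good secant partners may appear only after a number of iterations that is exponential in the dimension. Under (C2), the stencil is exponentially large, and its required fineness depends on $c$ and $L$. For nonsmooth problems without further structure, the only safeguard we have justified is exhaustive search. We leave open whether a small stencil can replace (C2), and whether Theorem 3.6 extends to nonisolated solutions.
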